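# The Price of Adversarial Corruption in Pairwise Mallows Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Oikonomou studied ranking under the Bradley-Terry-Luce (BTL) model when an adversary corrupts a fraction γ of the compared pairs at every item, and asked whether the results extend to the Mallows model. We give lower bounds that show how far they can extend, together with a matching algorithm.

There are n items. The compared pairs form an Erdős-Rényi graph with np ≫ log n, and each is compared L times. The Mallows dispersion is φ = e^(−β), where β = O(1) and βn ≫ log log n. For fixed γ < 1/4, the threshold for exact recovery is L = n²φ^(−(2γ+o(1))n). This is exponential in n when φ is fixed. For fixed γ < 1/6, the optimal maximum error of a real-valued estimate of the ranks is max{0, γn − (log L)/(2β)} + o(n). For every γ between 1/6 and 1/4, this formula fails for some L.

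The lower bounds persist when the learner sees e^(o(np)) arbitrarily correlated comparison graphs. The upper bounds use one graph and, for each fixed accuracy, polynomial time. The same results hold for BTL weights that form a known geometric progression in an unknown order.

**Keywords:** Ranking Distributions, Mallows Model, BTL Model, Adversarial Corruption, Lower Bounds, Sum of Squares

# Chapter 1. Introduction

## 1.1 Problem Formulation and Related Work

We wish to rank $n$ items from pairwise comparisons, some of which are false. The compared pairs form a random graph $\mathcal G(n,p)$, and each is compared $L$ times. An adversary then inserts, deletes or rewrites up to a fraction $\gamma$ of the edges at every item.

**Adversarial BTL.** This contamination model is due to Agarwal et al. [Aga+20]. They proved that BTL weights are identifiable as $L\to\infty$ up to the rate $\gamma=1/4$, and gave an efficient algorithm for $\gamma=O(\log(np)/\log n)$. Oikonomou [Oik22] gave a spectral version and, building on [KT21], extended it to a sequence of positively correlated graphs. When the ratio $b$ of the largest to the smallest weight is fixed, these guarantees require $L$ to be only polynomial in $n$. Other adversaries, namely dishonest voters and semi-random graphs, are treated in [DRA22], [Yan+24] and [LMS26].

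**Mallows.** Section 7.2 of [Oik22] asks whether this theory carries over to the Mallows model [Mal57]. Ranking from honest Mallows comparisons was studied in [BHS14]. The closest robust result is that of Liu and Moitra [LM23]. Their learner receives complete rankings, a small fraction of which are replaced, and polynomially many samples give an error independent of $n$. Noisy sorting [MWR18] and the selective Mallows model [FKS21] have different pairwise probabilities and no adversary. We know of no earlier result on the Mallows model with corrupted pairs.

The obstacle is the following. Write the dispersion as $\phi=e^{-\beta}$. Between items that are $g$ ranks apart, an upset has probability roughly $e^{-\beta g}$. So $L$ comparisons measure a rank gap up to about $(\log L)/\beta$, and reveal only its sign beyond that. We show that exact recovery against the adversary requires measuring gaps up to $2\gamma n$.

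## 1.2 Our Contributions

Throughout, $\gamma$ is fixed, $np\gg\log n$, $\beta=O(1)$ and $\beta n\gg\log\log n$. The learner knows these parameters and may output real-valued ranks. Put
$$\kappa=\frac{\log L}{\beta n}.$$

1. For $\gamma<1/4$, the threshold for exact recovery is $L=n^2e^{(2\gamma+o(1))\beta n}$.
2. For $\gamma<1/6$, the optimal maximum rank error is $\big((\gamma-\kappa/2)_++o(1)\big)n$.
3. For every $\gamma\in(1/6,1/4)$, we construct an example in which this formula fails for small $\kappa>0$.
4. The lower bounds hold for $e^{o(np)}$ graphs with any correlation, so more time cannot replace a larger $L$. The upper bounds are attained from one graph in polynomial time.

For example, let $\phi^{-n}=n^c$ and $L=n^\lambda$, with $\gamma<1/6$. There are three phases.

| Comparisons per pair | Optimal maximum rank error |
|---|---|
| $\lambda<2\gamma c$ | $(\gamma-\lambda/(2c)+o(1))\,n$ |
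| $2\gamma c<\lambda<2\gamma c+2$ | $n^{1+\gamma c-\lambda/2+o(1)}$ |
| $\lambda>2\gamma c+2$ | $0$ |

The proofs also cover BTL weights in geometric progression, the family used in the experiments of [Oik22]. There the threshold for exact recovery is $L=n^2b^{2\gamma+o(1)}$, provided $\log\log n\ll\log b=O(n)$.

## 1.3 Organization of the Paper

**Chapter 2** collects tools and proves an inequality on local majorities, which is the source of the constants $1/4$ and $1/6$ in the upper bounds. **Chapter 3** defines the model and proves the lower bounds. **Chapter 4** gives the algorithm. **Chapter 5** concludes, and **Appendix A** contains three technical lemmas.

### Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The length of a real interval, or the size of a finite set, is $|J|$. The spectral norm is $\|\cdot\|_2$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

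# Chapter 2. Mathematical Tools

This chapter states the published results that we use and then proves the main combinatorial lemma.

## 2.1 Concentration Inequalities

**Theorem 2.1.1** (Bernstein; [Tro12]). *Let $Z_i$ be independent, centered, symmetric $m\times m$ random matrices with $\|Z_i\|_2\le B$, and let $v=\|\sum_i\mathbb E Z_i^2\|_2$. Then*
$$\mathbb P\Big[\big\|\textstyle\sum_iZ_i\big\|_2\ge t\Big]\le 2m\exp\Big(-\frac{t^2}{2v+2Bt/3}\Big).$$

We also use the scalar case $m=1$.

## 2.2 Sums of Squares

Consider a system of polynomial equations $e=0$ and inequalities $g\ge0$. We write $P\preceq Q$ if $Q-P$ is a sum of terms $qe$, $q^2$ and $q^2g$, with polynomials $q$. We require the degrees to be bounded independently of $n$, and the number of terms and their coefficients to be $n^{O(1)}$. This relation is preserved by addition and by multiplication by such a square.

A *pseudo-expectation of degree $d$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $d$, with $\tilde{\mathbb E}1=1$. It vanishes on terms of the first type and is nonnegative on the other two types. Evaluation at a solution is an example. If $d$ is large enough, then $P\preceq Q$ implies $\tilde{\mathbb E}P\le\tilde{\mathbb E}Q$.

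**Remark 2.2.1.** Our variables are Boolean, so we may require all moments to lie in $[0,1]$. For fixed $d$, the ellipsoid method [GLS88] runs in polynomial time. It either correctly reports that no pseudo-expectation exists, or finds one that satisfies the constraints up to error $2^{-n}$. In the second case, $P\preceq Q$ gives $\tilde{\mathbb E}P\le\tilde{\mathbb E}Q+2^{-n}n^{O(1)}$. Our argument amplifies such errors by at most $n^{O(1)}$, so we omit them.

**Theorem 2.2.2** (Putinar, [Put93]). *Let $K=\{x\in\mathbb R^m:g_1(x)\ge0,\dots,g_l(x)\ge0\}$, where the polynomials $g_j$ include every $x_i$ and every $1-x_i$. A polynomial that is strictly positive on $K$ can be written as $Q_0+\sum_jQ_jg_j$, where each $Q_j$ is a sum of squares.*

## 2.3 Local Majorities on an Interval

For $s>0$ and $t\ge0$, let
$$\Lambda_s(t)=\tfrac12\big(t+\operatorname{dist}(t,2s\mathbb Z)\big),\qquad \Lambda_0(t)=t/2 .$$
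This function is jointly continuous, and it is nondecreasing and 1-Lipschitz in $t$.

**Definition 2.3.1.** Let $s\in[0,1]$. A measurable $h:\mathbb R\to[0,1]$ is *$s$-balanced* if it vanishes almost everywhere outside $[0,1-s]$, and $\int_Jh\le\Lambda_s(|J|)$ for every interval $J\subseteq[0,1]$. For $w>0$ and $x\in[0,1-s]$, put
$$W(x)=[x-w,x+w]\cap[0,1-s],\qquad \operatorname{cost}(x)=s+\int_{W(x)}(1-h).$$

In our application, a false ranking displaces items by at most $sn$ places, and $h$ is the density of the items that move down by this full amount. The cost is the fraction of pairs at such an item that look different under the two rankings. Below, "support" means closed essential support.

**Lemma 2.3.2.** *Let $h$ be $s$-balanced with $\int h>0$. Then*

*(i) some support point has cost at least $\min\{w,1/2\}$;*

*(ii) some support point has cost at least $\min\{w+s,1/3\}$.*

*Proof.* Put $\ell=1-s$.

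(i) Balance gives $\int_Jh\le(|J|+s)/2$, so $\operatorname{cost}(x)\ge(s+|W(x)|)/2$. Suppose a support point $x$ lies in the closed interval with endpoints $w$ and $\ell-w$, in either order. Then $|W(x)|=2w$ or $W(x)=[0,\ell]$, and the claim follows.

Otherwise, after reflecting $[0,\ell]$ if necessary, some support point is smaller than both $w$ and $\ell-w$. Let $x$ be the largest one. Then $W(x)=[0,x+w]$, and $h$ vanishes almost everywhere on $(x,w)$. Applying balance to $[0,x]$ and $[w,w+x]$ gives $\int_{W(x)}h\le x+s$. Hence $\operatorname{cost}(x)\ge w$.

(ii) The cost is at least $s$ and is nondecreasing in $w$. We may therefore assume $w+s\le1/3$. Define
$$F(x)=\int_0^x(2h-1)\ \text{ on }[0,\ell],\qquad F(x)=x\ \text{ for }x<0,$$
and let $H(x)=F(x)+F(x+w)$ on $[-w,\ell-w]$. For $y\in[0,\ell-w]$,
$$H(y)-H(y-w)=F(y+w)-F(y-w)=2\big(w+s-\operatorname{cost}(y)\big).\tag{2.1}$$
Let $x^*$ be the smallest maximizer of $H$. Almost everywhere $H'(x)\le2h(x+w)$, with equality for $x<0$.

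If $x^*=-w$, then $h$ vanishes almost everywhere on $[0,w]$. The first support point $x_0$ then satisfies $x_0\ge w$. Since $h$ vanishes on $[x_0-w,x_0]$, its cost is at least $s+w$.

If $x^*>-w$, then $H'>0$ on a set of positive measure in every left neighborhood of $x^*$. Thus $y=x^*+w$ is a support point.

We claim that $x^*\le2s$. For $s>0$, balance on intervals of length $2s$ gives $H(x)\le H(x-2s)$ whenever $x>2s$. For $s=0$, it gives $H(x)\le H(0)$ whenever $x>0$. This proves the claim.

Consequently $y\le2s+w\le\ell-w$. Now $H(y)\le H(x^*)=H(y-w)$, and (2.1) gives $\operatorname{cost}(y)\ge w+s$. ∎

### Acknowledgements

The question of whether local majorities in a two-colored ring force a global majority goes back to Fishburn, Hwang and Lee [FHL86] and Woodall [Woo92]. Part (ii) is a relative of their results, for fractional colorings of an interval.

# Chapter 3. The Dynamic Adversarial Mallows Model

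We now put Mallows comparisons into the framework of [Oik22, Chapter 6] and prove the lower bounds.

## 3.1 Problem Setup

**Rankings.** At each time $t\in[T]$ there is an unknown permutation $\sigma$ of $[n]$, where $\sigma(i)$ is the rank of item $i$ and rank 1 is best. The *gap* of the ordered pair $(i,j)$ is $\sigma(j)-\sigma(i)$.

**Comparison Graphs.** Each truthful graph $G_t^*$ has law $\mathcal G(n,p)$. Their joint law is arbitrary, but does not depend on the rankings. This includes the positively correlated graphs of [Oik22] with a common $p$.

**Pairwise Comparisons.** Each edge at each time carries $L$ comparisons, all independent given the graphs. For a pair $(i,j)$ with gap $g$, item $j$ wins with probability $f(g)$. We set $f(0)=1/2$ and $f(-g)=1-f(g)$.

In the Mallows model, a comparison reports the order of the two items in a fresh sample centered at $\sigma$, with dispersion $\phi=e^{-\beta}$. By [Mal57] (see also [BFK23, Proposition 3.8]),
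$$f(g)=\frac{g}{e^{\beta g}-1}-\frac{g+1}{e^{\beta(g+1)}-1},\qquad g\ge1 .$$
In the *geometric BTL model*, item $i$ has weight $e^{-\beta\sigma(i)}$. Then $f(g)=1/(1+e^{\beta g})$ and $b=e^{\beta(n-1)}$. All our statements hold for both models. We write $y_{ij}$ for the reported fraction of wins of $j$ over $i$.

**Adversary.** The adversary knows the rankings and all truthful data. At each time it may insert edges, delete edges and rewrite outcomes. At most $\gamma\deg_{G_t^*}(i)$ of the affected pairs may contain any given item $i$.

**Goal.** The learner knows $p,\beta,\gamma$ and $L$. Given a time, it outputs an estimate $\hat\sigma\in\mathbb R^n$ of the ranking at that time.

**Assumption 3.1.1.** The rate $\gamma>0$ is fixed, and $\beta\le\beta_0$ for a fixed $\beta_0$. As $n\to\infty$, we have $\beta n/\log\log n\to\infty$ and $\log(nT)=o(np)$.

## 3.2 Main Result

Recall that $\kappa=(\log L)/(\beta n)$.

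**Theorem 3.2.1.** *Suppose Assumption 3.1.1 holds with $\gamma<1/4$, and fix a sufficiently small $\varepsilon>0$. Take any estimator and any one of the bounds below. There are a ranking $\sigma$, constant in time, and an adversary that only rewrites outcomes, such that the bound holds with probability at least $1/2-o(1)$.*

*(i)* $\ \|\hat\sigma-\sigma\|_\infty\ge(\gamma-\kappa/2-\varepsilon)n$.

*(ii)* $\ \frac1n\|\hat\sigma-\sigma\|_1\ge\frac16(\gamma-\kappa/2-\varepsilon)n$.

*(iii)* $\ \frac1n\|\hat\sigma-\sigma\|_1\ge\frac14\big\lfloor\min\{\varepsilon n/8,\ ne^{(\gamma-\varepsilon)\beta n}/\sqrt L\}\big\rfloor$.

*(iv)* $\ \|\hat\sigma-\sigma\|_\infty\ge(\gamma-(1-\rho)\kappa-\varepsilon)n$, *provided that $\rho$ is fixed with $\frac12<\rho<\frac{2\gamma}{1-2\gamma}$, and $3\kappa\le2\gamma-\rho(1-2\gamma)$.*

**Remark 3.2.2.** By (iii), exact recovery is impossible when $L\le n^2e^{2(\gamma-\varepsilon)\beta n}$. A value of $\rho$ as in (iv) exists exactly when $\gamma>1/6$. For fixed small $\kappa>0$, part (iv) then exceeds $(\gamma-\kappa/2)n$ by a linear amount.

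The proof rests on one definition and two lemmas.

**Definition 3.2.3.** Fix two rankings and an integer $k\ge1$. A pair of items is a *$k$-conflict* unless its two gaps are equal, or are both at least $k$, or are both at most $-k$.

**Lemma 3.2.4.** *Suppose a pair has gaps $g,g'$ and is not a $k$-conflict. The total variation distance between the two laws of its $L$ outcomes is at most*
$$C(1+\beta n)\sqrt L\,e^{-\beta k/2}\min\{1,\beta|g-g'|\}.$$

*Proof.* We may assume $k\le g<g'\le n$, so that $f(g)\le1/2$. The Kullback-Leibler divergence of one comparison is at most its $\chi^2$ divergence, which is at most $2(f(g)-f(g'))^2/f(g)$. By Pinsker's inequality, the distance is at most $\sqrt L\,(f(g)-f(g'))/\sqrt{f(g)}$.

Lemma A.1.1 gives $f(g)\ge ce^{-\beta g}$ and
$$f(g)-f(g')\le C(1+\beta n)e^{-\beta g}\min\{1,\beta(g'-g)\}.$$
Substituting these bounds proves the claim. ∎

**Lemma 3.2.5.** *Fix $\varepsilon'>0$, and let $\sigma,\tau$ be rankings. Suppose every item lies in at most $(2\gamma-\varepsilon')n$ $k$-conflicts. Suppose also that all other pairs have total variation distance $o(1)$, uniformly. Then, for any norm and estimator, one of the two rankings admits an adversary that forces error at least $\|\sigma-\tau\|/2$ with probability at least $1/2-o(1)$.*

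*Proof.* Use the same graphs for both rankings. Independently for each edge and time, couple its outcomes under $\sigma$ and $\tau$ maximally, and toss a fair coin to select one of the two versions. Under either ranking, the adversary can sample the other version conditionally on the truthful one. It publishes the selected versions if this respects all its budgets, and otherwise changes nothing.

Fix an item, a time and one of the two rankings. The number of rewritten edges at this item is a sum of independent Bernoulli variables, with mean at most $(\gamma-\varepsilon'/2+o(1))np$. The degree is binomial with mean $(n-1)p$. By Theorem 2.1.1, the budget is exceeded with probability at most $e^{-cnp}$.

Take a union bound over the $2nT$ choices. With probability $1-o(1)$, the published data are the same under both rankings. On this event the estimate is at distance at least $\|\sigma-\tau\|/2$ from one of them. ∎

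It remains to construct rankings that are far apart but have few conflicts.

*Proof of Theorem 3.2.1.* One ranking is always the identity. We use three choices of the other ranking $\tau$, each depending on an integer $s\ge1$.

*One falling item.* Move item 1 to rank $s+1$, and move items $2,\dots,s+1$ up by one place. Item 1 conflicts only with items $2,\dots,s+k$. Any other item conflicts with at most $k$ items besides item 1. So every item lies in at most $k+s$ conflicts.

*Block swaps.* Split an initial segment of $[n]$ into consecutive pairs of blocks of size $s$, leaving fewer than $2s$ items fixed at the end. Swap the two blocks of each pair.

If item $i$ moves by $+s$, it conflicts only with items in $(i-k,i+k+2s)$ that have a different displacement. At most $k+3s/2$ of these move by $-s$, and fewer than $2s$ are fixed. The same count applies to an item that moves by $-s$. A fixed item conflicts only with moved items within distance $k+s$, and these all lie on one side of it. So every item lies in at most $k+4s$ conflicts. The average displacement is at least $s(1-2s/n)$.

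*A falling majority.* Let $A=\{i\le n-s:\lfloor\rho i\rfloor>\lfloor\rho(i-1)\rfloor\}$. Put $\tau(i)=i+s$ on $A$, and place the other items in the remaining ranks in their original order. These other items satisfy $\tau(j)\le j$.

An item $i\in A$ conflicts with $j\notin A$ exactly when $j>i-k$ and $\tau(j)<i+s+k$. Every $j\le i-k$ satisfies the second inequality. So the number of all items satisfying both inequalities is
$$\min\{n,i+s+k-1\}-(i-k)_+=s+|W_i|,\qquad W_i=(i-k,i+k)\cap[n-s].$$
Those that lie in $A$ form the set $A\cap W_i$. Hence $i$ lies in
$$s+|W_i\setminus A|\le s+2(1-\rho)k+1$$
conflicts. The items outside $A$ keep their relative order, so each lies in at most $|A|+2k\le\rho(n-s)+2k$ conflicts.

We now choose the parameters. For (i), (ii) and (iv), let $k=\lceil(\kappa+\varepsilon/2)n\rceil$. The bound of Lemma 3.2.4 is then at most $C(1+\beta n)e^{-\varepsilon\beta n/4}=o(1)$.

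For (i) and (ii) we may assume $\gamma-\kappa/2>\varepsilon$. Put $M=(2\gamma-\kappa-\varepsilon)n$. Use one falling item with $s=\lfloor M\rfloor$ for (i), and block swaps with $s=\lfloor M/4\rfloor$ for (ii). In both cases each item has at most $(2\gamma-\varepsilon/2)n+1$ conflicts. Lemma 3.2.5 gives maximum error $s/2$ in the first case. It gives average error $3s/8$ in the second, because $s\le n/8$. These imply (i) and (ii).

For (iv), use a falling majority with $s=\lfloor(2\gamma-\varepsilon)n-2(1-\rho)k\rfloor$. An item of $A$ has at most $(2\gamma-\varepsilon)n+1$ conflicts. Any other item has at most
$$\rho(1-2\gamma)n+\tfrac52k+\varepsilon n+1$$
conflicts. By the hypothesis on $\kappa$, this is at most $(2\gamma-\varepsilon)n$ for small $\varepsilon$ and large $n$. Lemma 3.2.5 gives error $s/2$, which implies (iv).

For (iii), let $s$ be the integer part appearing in the statement, and assume $s\ge1$. Use block swaps with $k=\lfloor(2\gamma-\varepsilon)n\rfloor$. Each item has at most $(2\gamma-\varepsilon/2)n$ conflicts. Gaps change by at most $2s$, so the bound of Lemma 3.2.4 is at most $C(1+\beta n)^2e^{-\varepsilon\beta n/2}=o(1)$. Lemma 3.2.5 gives average error at least $s/4$. ∎

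**Remark 3.2.6.** If $\gamma>1/4$, no value of $L$ suffices. Shift the ranking cyclically by $\lfloor n/2\rfloor$ and take $k=n$. Each item has at most $\lceil n/2\rceil$ conflicts, and all other gaps are unchanged. Lemma 3.2.5 then forces error at least $\lfloor n/2\rfloor/2$.

### Acknowledgements

Coupling two nearby models is a standard method in robust statistics; see [CGR18]. Corrupting half of the edges across a bisection, as in Remark 3.2.6, is the idea behind the threshold $1/4$ in [Aga+20].

# Chapter 4. Attaining the Lower Bounds

We use only the graph at the queried time, so the ranking may change arbitrarily at other times.

## 4.1 Candidate Elimination Algorithm

The algorithm keeps a set of possible ranks for every item and discards those that cannot be part of a plausible ranking. Its parameters are $w\in(0,1)$, $\mu>2\gamma$ and a degree $d$. With the constant $C_1$ of Lemma A.2.1, put
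$$k=\lceil wn\rceil,\qquad \nu=\sqrt{\frac{(1+\beta n)e^{\beta k}\log n}{L}},\qquad \eta=\lfloor C_1\nu/\beta\rfloor .$$
We apply the algorithm only when $\nu\to0$, and then $\eta=o(n)$.

**Labels.** For each reported edge, let $\hat g_{ij}$ be an integer $g\in[-k,k]$ that minimizes $|f(g)-y_{ij}|$. Let $U_i$ count the reported neighbors $j$ of $i$ with $\hat g_{ij}\le-k+\eta$. Let $V_i$ count those with $\hat g_{ij}\ge k-\eta$. The remaining reported neighbors form the set $\mathcal N_i$.

**Scores.** The variable $X_{ix}$ indicates that item $i$ has rank $x$. The score of this assignment is the affine function
$$S_{ix}(X)=\min\{U_i,\ p(x-k)_+\}+\min\{V_i,\ p(n+1-x-k)_+\}+\sum_{j\in\mathcal N_i}\ \sum_{z:\,|z-x-\hat g_{ij}|\le\eta}X_{jz}.$$

**Constraints.** For a candidate set $\mathcal C\subseteq[n]^2$, the system $\mathcal P(\mathcal C)$ consists of the equations
$$X_{ix}^2=X_{ix},\qquad X_{ix}X_{iz}=0\ \ (x\ne z),\qquad \sum_xX_{ix}=1,\qquad\sum_iX_{ix}=1,$$
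the equations $X_{ix}=0$ for $(i,x)\notin\mathcal C$, and the inequalities
$$X_{ix}\big(S_{ix}(X)-(1+\gamma-\mu)np\big)\ge0.\tag{4.1}$$
Every variable equals its own square modulo the equations. So the relation $\preceq$ may be multiplied by any nonnegative combination of variables.

**Algorithm 1: Candidate Elimination.**

*Input:* The corrupted graph and the statistics $y_{ij}$.

*Output:* An estimate $\hat\sigma\in\mathbb R^n$.

1. Compute the labels and set $\mathcal C=[n]^2$.
2. Look for $(i,x)\in\mathcal C$ such that no degree-$d$ pseudo-expectation for $\mathcal P(\mathcal C)$ has $\tilde{\mathbb E}X_{ix}=1$.
3. If there is one, delete it and return to Step 2.
4. Let $\hat\sigma(i)$ be the midpoint of the smallest and the largest surviving rank of item $i$.

The algorithm performs $O(n^4)$ tests. Once the labels are computed, it takes time $n^{O(d)}$.

## 4.2 Main Result

**Theorem 4.2.1.** *Suppose Assumption 3.1.1 holds, and fix $\varepsilon>0$. Each guarantee below is achieved by a polynomial-time estimator, with probability $1-o(1)$ for every ranking and adversary.*

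*(i) If $\gamma<1/6$, then $\|\hat\sigma-\sigma\|_\infty\le\big((\gamma-\kappa/2)_++\varepsilon\big)n$.*

*(ii) If $\gamma<1/4$, then $\|\hat\sigma-\sigma\|_\infty\le\big\lfloor ne^{(\gamma+\varepsilon)\beta n}/\sqrt L\big\rfloor$.*

*(iii) For every $\gamma$, we have $\|\hat\sigma-\sigma\|_\infty\le(\gamma+\varepsilon)n$.*

**Remark 4.2.2.** By (ii), recovery is exact when $L>n^2e^{2(\gamma+\varepsilon)\beta n}$. Together with Theorem 3.2.1, this gives all the claims of Section 1.2. The exponent of the running time depends on $\gamma$ and $\varepsilon$.

Parts (i) and (ii) will follow from a single statement.

**Proposition 4.2.3.** *Fix $w\in(0,1)$ and $s_0\in[0,1)$ such that*
$$2\gamma<\mu<\max\big\{\min\{w,\tfrac12\},\ \min\{w+s_0,\tfrac13\}\big\}.\tag{4.2}$$
*There are constants $d,C$ with the following property. If $\nu\to0$, then with probability $1-o(1)$ the final set $\mathcal C$ contains every $(i,\sigma(i))$, and every $(i,x)\in\mathcal C$ satisfies*
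$$|x-\sigma(i)|\le\max\{s_0n,\ C\eta\log n\}.$$

For the analysis, rename the items so that $\sigma$ is the identity. Let $G^\circ$ be the adjacency matrix of the truthful edges with $|i-j|<k$. Let $B_{ij}=\mathbb 1_{|i-j|<k}$ and $E=G^\circ-pB$.

**Lemma 4.2.4.** *With probability $1-o(1)$, the following hold.*

*(a) Every item has $p|J|\pm o(np)$ truthful neighbors in every interval $J\subseteq[n]$.*

*(b) $\|E\|_2=o(np)$.*

*(c) Every truthful label is within $\eta$ of the true gap truncated to $[-k,k]$.*

*Proof.* For (a), the scalar Bernstein inequality and a union bound give deviations $O(\sqrt{np\log n})$. For (b), write $E+pI$ as a sum of independent centered matrices, one for each pair. Theorem 2.1.1 applies with $v\le np$ and norm bound 1, and gives the same order. Part (c) is Lemma A.2.1. ∎

From here on we work on this event. In particular, at most $(\gamma+o(1))np$ pairs at any item are corrupted.

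**Lemma 4.2.5.** *No pair $(i,i)$ is ever deleted.*

*Proof.* Evaluate $S_{ii}$ at the identity matrix, first with truthful data. Neighbors with gap at most $-k$ count towards $U_i$, and those with gap at least $k$ count towards $V_i$. Those with gap smaller than $k-2\eta$ in absolute value contribute to the last sum. By Lemma 4.2.4(a), the score is at least $(1-o(1))np$.

Corrupting one pair lowers the score by at most one. Since $\mu>2\gamma$, the identity satisfies (4.1). It remains a solution of $\mathcal P(\mathcal C)$ at every step, by induction. ∎

Now let $\mathcal C$ be the final set, and let $D=\max_{(i,x)\in\mathcal C}|x-i|$. Assume $D>s_0n$, since otherwise the proposition holds. The model and the scores are symmetric under reversal of the ranks. We may therefore assume that some $(i_0,i_0+D)$ belongs to $\mathcal C$.

Let $N$ be the constant of Lemma A.3.1. For an integer $r\ge0$, define
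$$a_i^{(r)}=\sum_{x\ge i+D-2r\eta}X_{ix}.$$
This polynomial indicates that item $i$ moves down by nearly the maximum amount. It equals its own square modulo the equations. In the next three lemmas we fix $r$ with $2r\eta\le D/N$, and write
$$D'=D-2r\eta,\qquad a_i=a_i^{(r)},\qquad a_i^+=a_i^{(r+1)}.$$

**Lemma 4.2.6.** *For every interval $J\subseteq[n]$, we have $\sum_{i\in J}a_i\preceq(1+1/N)\Lambda_D(|J|)$.*

*Proof.* Set $a_i=0$ outside $[n]$. For any integer $z$, the row and column equations give
$$\sum_{i\le z<x}X_{ix}=\sum_{x\le z<i}X_{ix}.$$
The left side dominates $\sum_{z-D'<i\le z}a_i$. Every candidate term on the right has $z<i\le z+D$ and $x<i$. So the right side is dominated by $\sum_{z<i\le z+D}(1-a_i)$. In both comparisons the difference is a nonnegative combination of variables and constants.

Thus the sum of $a_i$ over any $D+D'$ consecutive integers is $\preceq D$. Over any $2D$ consecutive integers it is $\preceq 2D-D'\le(1+1/N)D$.

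Split $J$ into pieces of length $2D$ and a remainder. The sum over the remainder is bounded both by its length and by $(1+1/N)D$. Adding the bounds proves the claim. ∎

For $s,x\in[0,1]$, define
$$\theta_s(x)=\max\big\{\min\{1,x+s+w\}-(x-w)_+,\ \ \min\{1,s+w\}\big\}.\tag{4.3}$$
This function is 1-Lipschitz in each argument and nondecreasing in $s$. For $x\le1-s$ the first term attains the maximum, and it equals $s+|W(x)|$.

**Lemma 4.2.7.** *Uniformly in $i$ and $r$,*
$$a_i\Big(\theta_{D/n}(i/n)-\mu-\frac1N-o(1)-\frac1{np}\sum_jG^\circ_{ij}a_j^+\Big)\preceq0 .$$

*Proof.* Fix $x\ge i+D'$. We bound the contributions to $S_{ix}$.

- Corrupted pairs contribute at most $(\gamma+o(1))np$ to the first and last terms together.
- An uncorrupted pair counted by $U_i$ has gap at most $-k+2\eta$. There are at most $p(i-k)_++o(np)$ of these.
- The second term is at most $p(n+1-x-k)_+$.
- An uncorrupted $j\in\mathcal N_i$ has $|j-i|<k$ and $|\hat g_{ij}-(j-i)|\le\eta$. Every $z$ in its inner sum satisfies $z\ge j+D'-2\eta$. So that sum is $\preceq a_j^+$.

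Therefore
$$S_{ix}\preceq(\gamma+o(1))np+p(i-k)_++p(n+1-x-k)_++\sum_jG^\circ_{ij}a_j^+ .$$
Moreover,
$$\frac{n-(i-k)_+-(n+1-x-k)_+}{n}=\theta_{(x-i)/n}(i/n)+O(1/n)\ \ge\ \theta_{D/n}(i/n)-\frac1N-o(1).$$
Multiply the bound on $S_{ix}$ by $X_{ix}$, combine it with (4.1), and sum over $x\ge i+D'$. ∎

The next lemma is the central step. It shows that slightly relaxing the displacement enlarges the set of displaced items by a constant factor.

**Lemma 4.2.8.** *There is a constant $c_1>0$ such that $(1+c_1)\sum_ia_i\preceq\sum_ia_i^+$. The constant and the degree of this relation depend only on $w,s_0$ and $\mu$.*

*Proof.* Divide $[0,1]$ into $N$ equal cells. Let $\xi_m$ be the average of the function $x\mapsto a_{\lceil nx\rceil}$ over cell $m$. Then
$$\xi_m=\sum_i\omega_{mi}a_i,\qquad 0\le\omega_{mi}\le N/n,\qquad\sum_i\omega_{mi}=1.$$
Let $h_\xi$ be the step function with these values, extended by zero. Put
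$$\bar\xi=\int h_\xi=\frac1n\sum_ia_i,\qquad\zeta=\frac1n\sum_i(a_i^+-a_i).$$
Let $s$ be the largest element of $s_0+\mathbb Z/N$ that is at most $D/n$. It takes only finitely many values.

We check that these polynomials satisfy the system $\Sigma_N(s)$ of Section A.3, with $\preceq$ in place of $\le$. The bounds (A.1) follow from the row equations.

For (A.2), note that $a_i=0$ when $i>n-D'$. Hence $h_\xi$ vanishes beyond $1-s+2/N$. Also, a union $J$ of consecutive cells meets at most $n|J|+2$ of the intervals $((i-1)/n,i/n]$. Lemma 4.2.6 then gives the second part of (A.2).

For (A.3), take $i$ with $\omega_{mi}>0$. Then $|i/n-m/N|\le1/N+1/n$. Covering the window of $i$ by cells gives
$$\frac1n\sum_jB_{ij}a_j^+\preceq\int_{m/N-w}^{m/N+w}h_\xi+\zeta+\frac6N .$$
For any vectors $u,v$, the quadratic form $\frac12\|E\|_2(\|u\|^2+\|v\|^2)-u^\top Ev$ is positive semidefinite, and hence is a sum of squares. Take $u_i=(n/N)\omega_{mi}a_i$ and $v_j=a_j^+$. This gives
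$$\frac1{np}\sum_{i,j}\omega_{mi}a_iE_{ij}a_j^+\preceq\frac{N\|E\|_2}{np}(\bar\xi+\zeta)=o(1)\,(\bar\xi+\zeta).$$
Now substitute $G^\circ=pB+E$ in Lemma 4.2.7 and average with the weights $\omega_{mi}$. The additive errors total at most $10/N$, so (A.3) follows.

Let $c_0=\min\{1,w+s_0\}-\mu$, which is positive by (4.2). By Lemma A.3.1, the polynomial $c_0/4+N\zeta-\bar\xi$ is strictly positive on the real solutions of $\Sigma_N(s)$. Theorem 2.2.2 gives a representation of it that does not depend on $n$. Substituting our polynomials into that representation yields $\bar\xi\preceq c_0/4+N\zeta$. Multiply by $\bar\xi$ and use $\bar\xi\zeta\preceq\zeta$ to obtain
$$\bar\xi^2\preceq\frac{c_0}4\bar\xi+N\zeta.\tag{4.4}$$

Next, average (A.3) over $m$. We have $\theta_s-\mu\ge c_0$, and every window integral is $\preceq\bar\xi$. Hence
$$(c_0-2\delta_N)\bar\xi\preceq\bar\xi^2+2\zeta.\tag{4.5}$$
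Since $\delta_N\le c_0/8$, relations (4.4) and (4.5) give $(c_0/2)\bar\xi\preceq(N+2)\zeta$. Take $c_1=c_0/(2N+4)$. ∎

We can now prove the proposition and the theorem.

*Proof of Proposition 4.2.3.* Choose $d$ large enough for Lemma 4.2.8. The pair $(i_0,i_0+D)$ survived, so some pseudo-expectation for the final system has $\tilde{\mathbb E}X_{i_0,i_0+D}=1$. Put $M_r=\tilde{\mathbb E}\sum_ia_i^{(r)}$. Then $M_0\ge1$, and $M_r\le n$ for every $r$.

Let $R=\lceil2\log n/\log(1+c_1)\rceil$. If $D>2NR\eta$, then Lemma 4.2.8 applies for $r=0,\dots,R-1$. It gives $M_R\ge n^2$, a contradiction. Hence $D\le2NR\eta\le C\eta\log n$. This argument includes the case $\eta=0$. ∎

*Proof of Theorem 4.2.1.* We may assume that $\varepsilon$ is small.

(iii) Use the Borda count $\hat\sigma(i)=p^{-1}\sum_jy_{ij}$, summed over reported neighbors. On truthful data its mean is $\sigma(i)+O(1/\beta)$, because $\sum_{g\ge1}f(g)=O(1/\beta)$ by Lemma A.1.1. By Theorem 2.1.1, all deviations from the mean are $o(n)$ with probability $1-o(1)$. Each corrupted pair changes the sum by at most one. So the error is at most $(\gamma+o(1))n$.

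For the other parts, suppose the true rank survives and every surviving rank is within $D$ of it. Then the midpoint in Step 4 is within $D/2$ of the true rank.

(i) If $\kappa\le2\varepsilon$, use (iii). Otherwise, let $w$ be the largest multiple of $\varepsilon$ that is at most $\min\{\kappa,2\gamma\}-\varepsilon$. Put
$$\mu=2\gamma+\varepsilon<\tfrac13,\qquad s_0=\mu-w+\varepsilon.$$
There are finitely many such choices, and each satisfies (4.2). We have
$$\nu\le C\sqrt{(1+\beta n)\log n}\;e^{-\varepsilon\beta n/2}=o(1/\log n),$$
because $\beta n\gg\log\log n$. Thus $\eta\log n=o(n)$. By Proposition 4.2.3, the error is at most $s_0n/2\le((\gamma-\kappa/2)_++2\varepsilon)n$. Rescaling $\varepsilon$ proves (i).

(ii) Let $\Delta=ne^{(\gamma+\varepsilon)\beta n}/\sqrt L$. If $\Delta\ge n$, any permutation will do. Otherwise, take $w=2\gamma+\varepsilon<1/2$, $\mu=2\gamma+\varepsilon/2$ and $s_0=0$. Then (4.2) holds, and
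$$\nu\le C\sqrt{(1+\beta n)\log n}\;e^{-\varepsilon\beta n/2}\,\frac\Delta n=o\Big(\frac{\Delta}{n\log n}\Big).$$
Hence $\nu\to0$ and $\eta\log n=o(\Delta)$. By Proposition 4.2.3, the integer $D$ is at most $\Delta$, and so it is at most $\lfloor\Delta\rfloor$. ∎

### Acknowledgements

Turning an identifiability proof into a sum-of-squares algorithm follows the approach of [HL18] and [KSS18]. Testing and deleting one assignment at a time is the singleton consistency method of [DB97]. The Borda count is analyzed for honest data in [SW18].

# Chapter 5. Conclusion

## 5.1 Summary

Under Assumption 3.1.1, the breakdown rate $1/4$ carries over from BTL to Mallows comparisons. For fixed dispersion, the polynomial sample guarantees do not. For $\gamma<1/6$, the single quantity $\gamma-\kappa/2$ governs the problem. When it is positive, it is the optimal relative rank error. When it is negative, it determines the exponential rate at which that error falls until recovery is exact.

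## 5.2 Future Work

- For $1/6\le\gamma<1/4$ and fixed $0<\kappa<2\gamma$, we show that the optimal error is linear in $n$, but we do not determine its constant.
- We do not treat bounded $\beta n$, which corresponds to a bounded condition number.
- Our degree $d$ comes from compactness and is not explicit. Can a spectral algorithm attain the same bounds?

# Appendix A. Technical Tools

## A.1 The Comparison Probabilities

**Lemma A.1.1.** *In both models, for all integers $g\ge0$,*
$$c\beta e^{-\beta g}\le f(g)-f(g+1)\le C\beta(1+\beta g)e^{-\beta g},$$
$$ce^{-\beta g}\le f(g)\le C(1+\beta g)e^{-\beta g},$$
*where $c,C$ depend only on $\beta_0$.*

*Proof.* In both models $f(0)-f(1)=\frac12\tanh(\beta/2)$, which settles the first line for $g=0$. For geometric BTL, the derivative of $-1/(1+e^x)$ lies between $e^{-x}/4$ and $e^{-x}$ on $[0,\infty)$. The mean value theorem gives the first line.

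For Mallows, let $\psi(x)=x/(e^x-1)$. For $g\ge1$, the difference $f(g)-f(g+1)$ is $\beta^{-1}$ times a second difference of $\psi$ with step $\beta$. So it equals $\beta\psi''(x)$ for some $x\in[\beta g,\beta(g+2)]$. We have
$$\psi''(x)=\frac{(x/2)\coth(x/2)-1}{2\sinh^2(x/2)}.$$
This function is positive, tends to $1/6$ at zero, and is asymptotic to $xe^{-x}$ at infinity. It is therefore within constant factors of $(1+x)e^{-x}$, which proves the first line.

The second line follows by summing the first, since $f(g)\to0$. ∎

## A.2 Reading Gaps from Outcomes

**Lemma A.2.1.** *There is a constant $C_1$ such that, if $\nu\to0$, then with probability $1-o(1)$ every truthful label is within $\eta=\lfloor C_1\nu/\beta\rfloor$ of the true gap truncated to $[-k,k]$.*

*Proof.* Let $g$ be the gap of an edge and $\bar g$ its truncation. Apply Theorem 2.1.1, a union bound and Lemma A.1.1. Simultaneously for all edges,
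$$|y_{ij}-f(g)|\le C\Big(\sqrt{\frac{f(|\bar g|)\log n}L}+\frac{\log n}L\Big)\le C_2\,\nu e^{-\beta|\bar g|}.$$

Now let $g'\in[-k,k]$ be an integer with $|g'-\bar g|\ge\eta+1$. For large $n$, we have $C_1\nu<\beta(\eta+1)\le1+\beta_0$. Summing the $\eta+1$ increments of $f$ that start at $\bar g$ and go towards $g'$ gives
$$|f(g')-f(\bar g)|\ge c\,C_1\nu e^{-\beta|\bar g|},$$
where $c$ does not depend on $C_1$. Choose $C_1>2C_2/c$.

If $g=\bar g$, then $y_{ij}$ is closer to $f(\bar g)$ than to $f(g')$. If $g\ne\bar g$, the same holds, because $f(g)$ lies on the far side of $f(\bar g)$ from $f(g')$. ∎

## A.3 A Finite Form of the Local Majority Lemma

Fix $w,s_0,\mu$ satisfying (4.2), and let $c_0=\min\{1,w+s_0\}-\mu$. Put
$$\delta_N=\frac{20}N+\sup\big\{|\Lambda_s(t)-\Lambda_{s'}(t)|:\ s,s',t\in[0,1],\ |s-s'|\le1/N\big\}.$$
By uniform continuity, $\delta_N\to0$.

For $\xi\in\mathbb R^N$, let $h_\xi$ equal $\xi_m$ on the cell $((m-1)/N,m/N]$ and zero outside $(0,1]$. Let $\bar\xi=\int h_\xi$. The system $\Sigma_N(s)$, in the real variables $\xi$ and $\zeta$, is
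$$0\le\xi_m\le1,\qquad0\le\zeta\le1,\tag{A.1}$$
$$\int_{1-s}^1h_\xi\le\delta_N,\qquad\int_Jh_\xi\le\Lambda_s(|J|)+\delta_N,\tag{A.2}$$
$$\xi_m\Big(\theta_s(m/N)-\int_{m/N-w}^{m/N+w}h_\xi-\mu-\zeta-\delta_N\Big)\le\delta_N(\bar\xi+\zeta).\tag{A.3}$$
Here $m$ ranges over $[N]$, $J$ ranges over unions of consecutive cells, and $\theta_s$ is defined in (4.3). This is a finite system of linear and quadratic inequalities.

**Lemma A.3.1.** *There is $N\ge2$ with $\delta_N\le c_0/8$ such that, for every $s\in[s_0,1]$, every solution of $\Sigma_N(s)$ satisfies $\bar\xi<c_0/4+N\zeta$.*

*Proof.* Otherwise there are violating solutions for a sequence $N\to\infty$, with parameters $s_N$ and step functions $h_N$. They satisfy $\zeta\le1/N$ and $\int h_N\ge c_0/4$. Pass to a subsequence along which $s_N\to s\ge s_0$ and $h_N\to h$ weakly in $L^2[0,1]$.

Then $0\le h\le1$ and $\int h\ge c_0/4$. By (A.2) and the continuity of $\Lambda$, the function $h$ is $s$-balanced.

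The window integrals of $h_N$ converge pointwise and are uniformly Lipschitz, so they converge uniformly. Hence (A.3) gives
$$h_N(x)\Big(\theta_s(x)-\int_{x-w}^{x+w}h-\mu\Big)\le o(1)$$
uniformly on $[0,1]$. The expression in parentheses is continuous and does not depend on $N$. On $[0,1-s]$ it equals $\operatorname{cost}(x)-\mu$.

Taking the weak limit gives $h\,(\operatorname{cost}-\mu)\le0$ almost everywhere on $[0,1-s]$. By continuity, the cost is at most $\mu$ on the whole support of $h$. Since $s\ge s_0$, this contradicts Lemma 2.3.2 and (4.2). ∎
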